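\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\WI}{W_{\mathrm{I}}}
\newcommand{\WII}{W_{\mathrm{II}}}

\title{\bf AUC Guarantees for Many Groups via Competitive Feature Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many features a manager must buy so that each of $G$ protected groups reaches a prescribed area under the ROC curve (AUC). Purchases are irreversible, and an unpurchased feature is known only through summary statistics. Suppose that $k$ features would suffice and that the within-class correlation matrices have eigenvalues at least $\lambda$. The fairAUC rule, which serves the currently disadvantaged group, can buy $\Omega(Gk/\lambda)$ features. We give a deterministic polynomial-time procedure, bidAUC, that meets every requirement exactly with $O(k\log G/\lambda)$ features and needs to know neither $k$ nor $\lambda$. We prove a matching lower bound for all deterministic procedures, whatever their running time. Thus, for $\lambda\le 1/4$, the optimal deterministic competitive ratio of fair feature acquisition is $\Theta(\log G/\lambda)$. The upper bound extends from AUC in the binormal framework to arbitrary well-conditioned convex losses.
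\end{abstract}

\section{Introduction}

A classifier may rank one group poorly because its features say little about that group. Retraining cannot supply the missing information, but new data can. \citet{fong} turned this observation into a model of \emph{feature acquisition}. A manager sends her current scores to a data vendor, receives a few moments of each feature on sale, buys one feature, and repeats. Their procedure, fairAUC, buys the feature that looks best for the group with the lowest AUC. They prove a lower bound on the improvement in each round.

A bound for one round does not say what fairness will cost in total. Suppose that every group must reach an AUC of $0.8$, and that ten features in the vendor's catalog would achieve this. How many will the manager buy before she gets there?

She faces two obstacles. First, she cannot see how unpurchased features are correlated with one another. Features that are excellent together can therefore look ordinary, and a mistaken purchase cannot be returned. Second, there may be many groups. Intersections of protected attributes produce exponentially many \citep{kearns}, so she cannot afford to shop for each separately. This paper determines the joint cost of the two obstacles.

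\subsection*{Our Contribution}

We work in the binormal framework of \citet{fong}, with $G$ groups and an AUC floor for each. Let $k$ be the least number of features that meets all floors. Let $\lambda$ be a lower bound on the eigenvalues of the groups' correlation matrices, which are otherwise arbitrary. The \emph{competitive ratio} of a procedure is the worst-case ratio of its number of purchases to $k$. We show that the best competitive ratio of a deterministic procedure is
\[
\Theta\!\left(\frac{\log G}{\lambda}\right)\qquad\text{for all } G\ge4 \text{ and } 0<\lambda\le\tfrac14 .
\]

\subsubsection*{Feature Acquisition using bidAUC}

Each group below its floor earns credit while it waits, and uses the credit to bid on features. Its bid is proportional to the fraction of its remaining shortfall that a feature is certain to remove. A feature is bought when the bids cover its price. A group's credit returns to zero whenever its shortfall has halved.

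\subsubsection*{Advantages of bidAUC}

The procedure asks the vendor for the same statistics as fairAUC, for each group that is still below its floor. It has no tuning parameters, never discards a feature, and never lowers a group's AUC. Its guarantee does not depend on the size of the catalog, the sizes of the groups, or their initial shortfalls.

\subsubsection*{Performance of bidAUC}

We prove that bidAUC meets every floor, with no error term, after $O(k\log G/\lambda)$ purchases (Theorem~\ref{thm:upper}). By contrast, fairAUC can need $Gk/(2\lambda)$ purchases (Proposition~\ref{prop:fair}).

We then show that the factors $\log G$ and $1/\lambda$ must multiply (Theorem~\ref{thm:lower}). Each factor is familiar on its own, from set cover and from sparse regression respectively, and one might hope to pay only their sum. The lower bound uses no complexity assumption: it measures the cost of not seeing the vendor's data.

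\section{Related Literature}

\subsection{Fair Feature Acquisition}

\citet{cjs} argue that disparities in prediction should be addressed by collecting data. \citet{noriega} and \citet{bakker} acquire features individual by individual. Our model is that of \citet{fong}, who treat two groups and analyze one round at a time. \citet{swaroop} and \citet{lyu} select a shared feature set for several populations, each with its own predictor. They have access to all features, and use a continuous relaxation and a local search heuristic respectively. We know of no earlier tight bound on the total number of purchases for many groups.

\subsection{Submodular Covering}

If the features are independent given the class, the optimal AUC is submodular \citep{cefmy}. Several submodular requirements can be covered greedily by summing their truncations \citep{wolsey,krause}. Correlated features are not submodular, but they satisfy a weaker inequality governed by $\lambda$ \citep{das}. Combining these ideas gives a set of $O((k/\lambda)\log(G/\varepsilon))$ features that reduces every shortfall to $\varepsilon$ times the largest initial one (Section~\ref{sec:strategies}). For fixed $\varepsilon$, this is already logarithmic in $G$. However, the bound diverges as $\varepsilon\to0$, so it gives no competitive ratio for meeting the floors.

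\subsection{Sparse Convex Optimization}

For one loss with condition number $\kappa$, greedy selection comes within $\varepsilon$ of the best $k$-sparse solution using $O(\kappa k\log(1/\varepsilon))$ coordinates \citep{natarajan,ssz}. \citet{zhang} removes the dependence on $\varepsilon$ when that solution is nearly a global minimizer. \citet{axiotis} obtain $O(\kappa k)$ coordinates in general, by a randomized method that swaps coordinates in and out. \citet{lin} study the barrier to improving this dependence on $\kappa$. Applying a single-loss method to each group costs a factor $G$, while simultaneous sparse approximation \citep{tropp} controls only an aggregate of the losses. Corollary~\ref{cor:convex} handles $G$ separate constraints with $O(\kappa k\log G)$ coordinates.

\paragraph{Sources of the techniques.}
Lemma~\ref{lem:progress} is standard; see \citet{ssz} and the proof of Lemma A.3 in \citet{zhang}. Zhang also analyzes tail sums of the optimal coefficients. He orders the coefficients by size, whereas we order them by time of purchase, which gives one order for all groups. Raising bids until they cover a price is dual ascent \citep{jain}. Measuring gains relative to the remaining shortfall follows \citet{azar}, and our concave credit is in the spirit of $\alpha$-fair allocation \citep{mo}. The lower bound uses a resisting oracle \citep{nemirovski}. Hiding a set of features with cancelling noise is a familiar way to defeat greedy selection; see, e.g., \citet{foster}.

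\section{Preliminaries and Assumptions}

\subsection{Preliminaries}

There are $G\ge2$ groups and a class label $Y\in\{0,1\}$. The manager owns a possibly empty set $X$ of features. The vendor sells $Z^1,\dots,Z^n$ at unit price, and a purchased feature is available for all groups. Each group has its own classifier.

In the binormal framework, the vector of all features has law $\mathcal N(\mu_{gy},\Sigma_{gy})$ in group $g$ and class $y$. Put $\Delta_g\coloneqq\mu_{g1}-\mu_{g0}$ and $\Sigma_g\coloneqq\Sigma_{g0}+\Sigma_{g1}$. For an acquired set $Q\subseteq[n]$, define
\[
F_g(w)\coloneqq 2\Delta_g^\top w-w^\top\Sigma_g w,
\qquad
f_g(Q)\coloneqq\max\{F_g(w): w\text{ is supported on }X\cup Q\}.
\]
The maximizer $v_g(Q)$ is Fisher's linear discriminant, and we write $S_g$ for the resulting score. By \citet{su}, the largest AUC of a linear score using $X\cup Q$ is
\[
\AUC_g(Q)=\Phi\bigl(\sqrt{f_g(Q)}\bigr),
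\]
where $\Phi$ is the standard normal distribution function. The same formula holds for generalized linear models, since an increasing link does not change the ranking.

\begin{definition}[\bf Floors and gaps]
Each group has a \emph{floor} $\Phi(\sqrt{\theta_g})$, where $\theta_g\ge0$. Its \emph{gap} is $\gamma_g\coloneqq\theta_g-f_g(Q)$, and it is \emph{active} if $\gamma_g>0$. A set $Q$ is \emph{feasible} if it leaves no group active.
\end{definition}

We assume that a feasible set exists and that the empty set is not feasible.

\subsection{Summary Statistics and the Eigenvalue Assumption}

Rescaling a feature within a group does not affect $f_g$. We therefore normalize each $\Sigma_g$ to have unit diagonal.

\begin{assumption}\label{asmp}
For some $\lambda\in(0,1]$, we have $\Sigma_g\succeq\lambda I$ for every group $g$.
\end{assumption}

Given $S_g$, the vendor reports the class-conditional means and variances of each $Z^j$, and its class-conditional covariances with $S_g$. As in \citet{fong}, we take these statistics to be exact. They determine the \emph{residual}
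\[
r_{gj}\coloneqq\Delta_{gj}-\sum_{y\in\{0,1\}}\Cov[S_g,Z^j\mid Y=y,\text{ group }g]
=\bigl(\Delta_g-\Sigma_gv_g(Q)\bigr)_j .
\]
The vector $r_g=\frac12\nabla F_g(v_g(Q))$ vanishes on $X\cup Q$.

\section{Methodology}

\subsection{Strategies for Serving Many Groups}\label{sec:strategies}

One strategy is to extend fairAUC to $G$ groups. In each round, take a group $g$ with the lowest AUC and buy the $Z^j$ that maximizes the AUC of the pair $(S_g,Z^j)$. Continue until all floors are met. This rule overlooks features that are slightly less useful to $g$ but useful to everyone.

\begin{proposition}[\bf Cost of serving the disadvantaged group]\label{prop:fair}
For all $G,k\ge2$ and $\lambda\in(0,1]$, there is an instance satisfying Assumption~\ref{asmp}, with a common floor and a feasible set of size $k$, on which fairAUC buys at least $Gk/(2\lambda)$ features.
\end{proposition}

A second strategy buys the feature maximizing $\sum_g\min\{\gamma_g,r_{gj}^2\}$, where the sum is over active groups. Lemma~\ref{lem:progress} below shows that buying $j$ lowers $\gamma_g$ by at least $r_{gj}^2$. It also implies $\sum_{j\in T}r_{gj}^2\ge\lambda\gamma_g$ for every feasible $T$. So each purchase multiplies the total positive gap by at most $1-\lambda/k$. This argument shows that the gaps become small, but not that they close.

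The difficulty in closing them is that they live on different scales. A purchase can leave a group with a tiny gap that is as hard to close as the original one. This can happen many times, and at different times for different groups. We therefore measure progress in relative terms, and give priority to groups that have gone a long time without it.

\subsection{bidAUC Procedure}

The procedure keeps an internal clock $\tau\ge0$, which stands still during purchases. \emph{Phase I} lasts until $\tau$ reaches $1$, and \emph{Phase II} is the rest of the run.

The time for which a group is active is divided into \emph{spells}. If the current spell of $g$ opened at clock time $b_g$, its \emph{credit} is
\[
C_g\coloneqq
\begin{cases}
\tau-b_g&\text{in Phase I},\\
\sqrt{\tau-b_g}&\text{in Phase II}.
\end{cases}
\]
Let $x_{gj}\coloneqq\min\{1,r_{gj}^2/\gamma_g\}$. Buying $j$ removes at least this fraction of the gap of $g$. The \emph{bid} on feature $j$ is
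\begin{equation}\label{eq:bid}
B_j\coloneqq\sum_{g\text{ active}}\Bigl(C_g\,x_{gj}+\min\{\tau,1\}\cdot\mathbb I[x_{gj}=1]\Bigr).
\end{equation}
The second term is a \emph{bonus} for a feature that is certain to bring $g$ to its floor.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Procedure 1: bidAUC}

\smallskip
Set $Q=\emptyset$ and $\tau=0$, and open a spell for each active group. While some group is active:
\begin{enumerate}
\item Obtain the residuals of the active groups from the vendor.
\item If some bid is at least $1$, buy one such feature and refit the scores. A group whose gap is no longer positive closes its spell and leaves. Any other group whose gap is at most half its value at the opening of its spell opens a new spell.
\item Otherwise, raise $\tau$ until some bid equals $1$. If Phase I ends on the way, stop at $\tau=1$ and open a new spell for every active group.
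\end{enumerate}
\end{minipage}}
\end{center}

The analysis needs only that all bids are at most $1$ while the clock moves, and that a purchased feature has bid at least $1/2$. Clock times can thus be found approximately, by bisection, and the procedure runs in polynomial time.

\subsection{Theoretical Guarantees on the Number of Purchases}

\begin{theorem}[\bf Guarantee for bidAUC]\label{thm:upper}
There is an absolute constant $c$ such that the following holds. Under Assumption~\ref{asmp}, if some set of $k$ features is feasible, then bidAUC stops with a feasible set after at most $c\,k\log G/\lambda$ purchases.
\end{theorem}

The lower bound allows a procedure more information than bidAUC uses. Call a procedure \emph{informed} if it is given $k$, $\lambda$, the floors and all vectors $\Delta_g$ in advance, and learns the entire $j$th column of every $\Sigma_{gy}$ upon buying $j$. When $X=\emptyset$, such a procedure can compute the vendor's answer for any linear score built from its purchases.

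\begin{theorem}[\bf Optimality of bidAUC]\label{thm:lower}
Let $G\ge4$, $0<\lambda\le1/4$ and $k\ge14\sqrt G$. For every deterministic informed procedure, there is an instance satisfying Assumption~\ref{asmp}, with $X=\emptyset$, common floor $\Phi(1)$ and a feasible set of size $k$, on which the procedure cannot meet the floors without buying more than
\[
\frac{k\,\lfloor\log_4G\rfloor}{224\,\lambda}
\]
features.
\end{theorem}

We make four comments on these results.
\begin{enumerate}
\item {\bf (Dependence on $\lambda$).} Theorem~\ref{thm:upper} uses the eigenvalue bound only on the coordinates $X\cup T\cup Q$, where $T$ is the feasible set and $Q$ is a set that the procedure visits. It needs no bound on the largest eigenvalue.
\item {\bf (Uncorrelated features).} If $\lambda=1$, nothing is hidden from the manager, but the factor $\log G$ is still needed in polynomial time. Indeed, with $\Sigma_g=I$, $\Delta_{gj}\in\{0,1\}$ and $\theta_g=1$, the problem is set cover, which is NP-hard to approximate within $(1-\varepsilon)\ln G$ \citep{dinur}.
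\item {\bf (Approximate floors).} In the proof of Theorem~\ref{thm:lower}, a gap of $\Omega(\lambda/k)$ remains after the stated number of purchases. Taking $k=\lceil14\sqrt G\rceil$ shows that the lower bound survives a tolerance of order $\lambda/\sqrt G$.
\item {\bf (Equal AUCs).} Suppose that all groups start below a common floor. After bidAUC stops, one can blend the purchased features with group-specific noise, as in the noisy fairAUC of \citet{fong}. By continuity, every AUC can then be set exactly at the floor.
\end{enumerate}

\subsection{bidAUC for Convex Losses}

Normality serves only to connect $f_g$ with AUC. The procedure also applies to least squares and to regularized logistic regression, with no distributional assumption.

\begin{corollary}[\bf Many convex constraints]\label{cor:convex}
Let $\ell_1,\dots,\ell_G\colon\R^n\to\R$ be differentiable, $\rho^-$-strongly convex, and $\rho^+$-smooth along each coordinate. Put $\kappa\coloneqq\rho^+/\rho^-$, and let $t_1,\dots,t_G$ be given. Suppose that some set of $k$ coordinates supports vectors $w_1,\dots,w_G$ with $\ell_g(w_g)\le t_g$ for all $g$. Then bidAUC, given $\rho^+$, finds a set of $O(\kappa k\log G)$ coordinates with the same property. It uses one restricted minimization and one gradient of each loss per round.
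\end{corollary}

\section{Conclusion}

Summary statistics suffice to bring every group to a prescribed AUC at a cost within $O(\log G/\lambda)$ of the optimum. For $\lambda\le1/4$, no deterministic procedure has a better ratio, up to a constant factor.

The results have several limitations. First, the lower bound concerns deterministic procedures, and we do not know whether randomization improves the ratio. Second, the floors are inputs. We do not treat the problem of matching an unknown best worst-group AUC. Third, we assume unit prices, exact statistics and a separate classifier for each group, as does the theory in \citet{fong}. Finally, we have not optimized the constants or evaluated the procedure on data.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

We first show that the number of purchases is at most a constant times the total credit issued. We then charge the credit to the features of a feasible set, at an average of $O(\log G/\lambda)$ per feature.

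\subsubsection{Additional Notation and Supporting Lemmas}

Fix a feasible set $T$ of size $k$, and put $w_g\coloneqq v_g(T)$. The four lemmas of this section are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[\bf Progress and feasibility]\label{lem:progress}
For every acquired set $Q$ and group $g$, buying $j$ lowers $\gamma_g$ by at least $r_{gj}^2$. Moreover,
\begin{equation}\label{eq:feas}
\gamma_g+\lambda\sum_{j\in T\setminus Q}w_{gj}^2\ \le\ 2\sum_{j\in T\setminus Q}r_{gj}w_{gj}.
\end{equation}
\end{lemma}

By \eqref{eq:feas}, an active group has a nonzero residual, so raising the clock eventually triggers a purchase. Purchased features have bid zero. Hence the procedure stops, and its output is feasible.

Let $\WI$ and $\WII$ be the sums of the final credits of all spells in Phase I and Phase II respectively.

\begin{lemma}[\bf Credit pays for purchases]\label{lem:pay}
The number of purchases is at most $6\WI+4\WII$.
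\end{lemma}

A \emph{moment} is a clock time during the run, other than $0$, $1$ and the times of purchases. At a moment, every active group has positive credit and every bid is at most $1$.

Relabel the features so that $T=\{1,\dots,k\}$, in the order in which the procedure buys them, with those never bought placed last. At a moment we have $T\setminus Q=\{p,\dots,k\}$. We call $p$ the \emph{position}; it is nondecreasing in time. Define the tail sums
\[
D_g(j)\coloneqq\lambda\sum_{l=j}^kw_{gl}^2\qquad(1\le j\le k),
\]
which do not depend on time. If $g$ is active, then \eqref{eq:feas} gives $p\le k$ and $D_g(p)>0$. Define the \emph{scale} and the \emph{imbalance} of $g$ by
\[
L_g(p)\coloneqq\max_{1\le d\le k-p+1}\ d\left(\frac{D_g(p+d-1)}{D_g(p)}\right)^{1/3},
\qquad
s_g\coloneqq\max\left\{\frac{\gamma_g}{D_g(p)},\frac{D_g(p)}{\gamma_g}\right\}.
\]
Let $d_g(p)$ be the least maximizer. We omit the argument $p$ when it is the current position. Note that $1\le L_g\le d_g\le k$ and $s_g\ge1$. Informally, most of the remaining weight of $w_g$ lies on the next $O(L_g)$ features of $T$.

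An active group is \emph{ripe} if $x_{gj}=1$ for some $j\in T$, and \emph{regular} otherwise.

\begin{lemma}[\bf Capacity of a scale]\label{lem:capacity}
At every moment and for every $L\ge1$,
\[
\sum_{g\text{ regular}:\ L_g\le L}C_g\,s_g\ \le\ \frac{24L}{\lambda}.
\]
At most $k/\tau$ groups are ripe at a moment $\tau$ of Phase I, and none is ripe at a moment of Phase II.
\end{lemma}

We will charge the credit of $g$ to a feature $j\in T$ with the weight
\[
\zeta_g(j)\coloneqq\min\left\{\frac{\gamma_g}{D_g(j)},\frac{D_g(j)}{\gamma_g}\right\}^{1/9},
\]
where $\zeta_g(j)=0$ if $D_g(j)=0$. This weight is large only while the gap passes the fixed level $D_g(j)$.

\begin{lemma}[\bf Weights and scales]\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] If $g$ is active and $p\le j\le p+d_g-1$, then $s_g^{-1/2}(L_g/d_g)^{1/3}\le\zeta_g(j)$.
\item[(b)] Fix $g$, $j$ and a phase, and choose at most one moment from each spell of $g$ in that phase. The values of $\zeta_g(j)$ at these moments sum to at most $30$.
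\item[(c)] If $p\le p'$ and $D_g(p')>0$, then $L_g(p)\le p'-p+L_g(p')$.
\end{enumerate}
\end{lemma}

\subsubsection{Bounding the Total Credit}

By Lemma~\ref{lem:pay}, it suffices to show that $\WI$ and $\WII$ are $O(k\log G/\lambda)$.

Put $K\coloneqq384$. In this section, $L$ and $L'$ range over $\{1,2,4,\dots\}$. The \emph{class} of an active group $g$ is the power of two $\hat L_g$ with $L_g\le\hat L_g<2L_g$.

In each phase we will define when a group is \emph{light}, and use the following device. Credit increases from zero during a spell. So the credit earned in a spell while the group is light is at most the supremum of $C_g$ over those moments. In each spell that has such a moment, choose one at which $C_g$ is at least half of this supremum, and call it a \emph{mark} of $g$. Then
\begin{equation}\label{eq:marks}
\text{total credit earned by groups while they are light}\ \le\ 2\sum_{\text{marks}}C_g .
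\end{equation}
In a sum over marks, each term is evaluated at its own moment.

\paragraph{Phase I.}
Let $q$ be the number of active groups. Each earns credit at rate $1$, so $\WI=\int_0^1q\,d\tau\le G$, where $q=0$ after the run ends. We may therefore assume that $k<G$.

Every class satisfies $L<2k$. For such $L$, put
\[
\omega(L)\coloneqq\frac1{\log_2(4k)}+\Bigl(\frac Lk\Bigr)^{1/3},
\qquad\text{so that}\qquad\sum_{L<2k}\omega(L)\le8 .
\]
Call $g$ light if it is regular and
\[
C_gs_g\le\frac{K\hat L_g}{\lambda\,q\,\omega(\hat L_g)} .
\]
By Lemma~\ref{lem:capacity}, class $L$ has at most $24q\,\omega(L)/K$ regular groups that are not light. Over all classes there are at most $q/2$ of them. Hence at least half of the active groups are ripe or light. Since $\int_0^1\min\{G,k/\tau\}\,d\tau\le k(1+\ln G)$, Equation~\eqref{eq:marks} gives
\begin{equation}\label{eq:W1}
\WI\le2k(1+\ln G)+4\sum_{\text{marks}}C_g .
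\end{equation}

Let $\chi(d)\coloneqq\min\{\log_2(4k),(k/d)^{1/3}\}$, a nonincreasing function. Using $\hat L_g<2L_g$ and $L_g\le d_g$, we have
\[
\frac{\hat L_g}{\omega(\hat L_g)}
\le2\min\bigl\{L_g\log_2(4k),\ k^{1/3}L_g^{2/3}\bigr\}
\le2\Bigl(\frac{L_g}{d_g}\Bigr)^{1/3}d_g\,\chi(d_g).
\]
By Lemma~\ref{lem:weights}(a) and $s_g\ge1$, every mark therefore satisfies
\begin{equation}\label{eq:mark1}
C_g\le\frac{2K}{\lambda q}\sum_{j=p}^{p+d_g-1}\zeta_g(j)\,\chi(j-p+1).
\end{equation}

Divide Phase I into at most $1+\log_2G$ intervals, on each of which $2^e\le q<2^{e+1}$ for a fixed integer $e$. Consider one interval, and let $p^-$ and $p^+$ be its first and last positions. Fewer than $2^{e+1}$ groups have a mark in it. By Lemma~\ref{lem:weights}(b), for each $j$ the sum of $\zeta_g(j)/q$ over its marks is at most $60$.

Only indices $j\ge p^-$ occur in \eqref{eq:mark1}. The factor $\chi(j-p+1)$ is at most $\log_2(4k)$ if $j<p^+$, and at most $(k/(j-p^++1))^{1/3}$ if $j\ge p^+$. As $\sum_{d=1}^k(k/d)^{1/3}\le3k/2$, the marks of the interval contribute at most
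\[
\frac{120K}{\lambda}\Bigl((p^+-p^-)\log_2(4k)+\frac{3k}2\Bigr)
\]
to the sum in \eqref{eq:W1}. The differences $p^+-p^-$ add up to at most $k$ over all intervals. Since $k<G$, we conclude that $\WI=O(k\log G/\lambda)$.

\paragraph{Phase II: light groups earn at least half of the credit.}
All active groups are now regular, and $g$ earns credit at rate $1/(2C_g)$. Fix a moment and put $R\coloneqq\sum_{g\text{ active}}1/C_g$. Let $q_L$ be the number of active groups in class $L$. For real $z\ge1$, let $m(z)$ be the number of active groups with $L_g\le z$.

By Cauchy--Schwarz and Lemma~\ref{lem:capacity},
\[
q_L^2\le\Bigl(\sum_{\hat L_g=L}C_g\Bigr)\Bigl(\sum_{\hat L_g=L}\frac1{C_g}\Bigr)
\le\frac{24L}\lambda\sum_{\hat L_g=L}\frac1{C_g}.
\]
Hence $\sum_Lq_L^2/L\le24R/\lambda$. Next,
\[
\frac{m(L)}{\sqrt L}=\sum_{L'\le L}\frac{q_{L'}}{\sqrt{L'}}\Bigl(\frac{L'}L\Bigr)^{1/2}.
\]
Young's convolution inequality and $(\sum_{i\ge0}2^{-i/2})^2\le12$ give $\sum_Lm(L)^2/L\le288R/\lambda$. Define
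\[
\Psi(L)\coloneqq\max_{L'\ge L}\Bigl(\frac{L'}L\Bigr)^{1/3}\frac{m(L')}{L'} .
\]
Bounding the squared maximum by the sum of squares, and using $\sum_{i\ge0}2^{-i/3}\le5$, we obtain
\begin{equation}\label{eq:psi}
\sum_LL\,\Psi(L)^2\le\sum_L\sum_{L'\ge L}\Bigl(\frac L{L'}\Bigr)^{1/3}\frac{m(L')^2}{L'}\le\frac{1440R}\lambda .
\end{equation}

Call $g$ light if $\lambda\,C_g\sqrt{s_g}\,\Psi(\hat L_g)\le K$. Any other active group satisfies $1/C_g\le\lambda^2\Psi(\hat L_g)^2C_gs_g/K^2$. By Lemma~\ref{lem:capacity} and \eqref{eq:psi},
\[
\sum_{g\text{ active, not light}}\frac1{C_g}
\le\frac{24\lambda}{K^2}\sum_LL\,\Psi(L)^2
\le\frac{24\cdot1440}{K^2}\,R\le\frac R2 .
\]
So at each moment the light groups earn at least half of the credit being issued. By \eqref{eq:marks},
\begin{equation}\label{eq:W2}
\WII\le4\sum_{\text{marks}}C_g .
\end{equation}

\paragraph{Phase II: charging the marks to $T$.}
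Consider a mark of $g$ at position $p$, and write $d=d_g$. Taking $L'\in[2d,4d)$ in the definition of $\Psi$ gives
\[
\Psi(\hat L_g)\ge\Bigl(\frac d{L_g}\Bigr)^{1/3}\frac{m(2d)}{4d}.
\]
Say that the mark \emph{covers} $j$ if $p+\lfloor d/2\rfloor\le j\le p+d-1$. It covers at least $d/2$ indices. Lightness and Lemma~\ref{lem:weights}(a) yield
\begin{equation}\label{eq:mark2}
C_g\le\frac{4K}\lambda\,s_g^{-1/2}\Bigl(\frac{L_g}d\Bigr)^{1/3}\frac d{m(2d)}
\le\frac{8K}\lambda\sum_{j\text{ covered}}\frac{\zeta_g(j)}{m(2d)} .
\end{equation}

Now fix $j\in T$. List the groups that have a mark covering $j$ as $g_1,g_2,\dots$, in decreasing order of the time of their last such mark, breaking ties arbitrarily. We claim that every mark of $g_t$ covering $j$ satisfies
\begin{equation}\label{eq:rank}
m(2d)\ge t .
\end{equation}
Let this mark have time $\tau$, position $p$ and maximizer $d$, and let $t'\le t$. Group $g_{t'}$ has a mark covering $j$ at some time $\tau'\ge\tau$, with position $p'\ge p$ and maximizer $d'$. In particular, $g_{t'}$ is active at time $\tau$. Since that mark covers $j$, we have $d'\le2(j-p')+1$. By Lemma~\ref{lem:weights}(c),
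\[
L_{g_{t'}}(p)\le p'-p+d'\le2(j-p)+1\le2d .
\]
Thus $g_1,\dots,g_t$ are all counted by $m(2d)$ at time $\tau$, which proves \eqref{eq:rank}.

By \eqref{eq:rank} and Lemma~\ref{lem:weights}(b), the sum of $\zeta_g(j)/m(2d)$ over all marks covering $j$ is at most $30\sum_{t=1}^G1/t$. Summing over $j\in T$ and using \eqref{eq:W2} and \eqref{eq:mark2}, we get
\[
\WII\le\frac{960K\,k\,(1+\ln G)}{\lambda}.
\]
This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsubsection{Proof of Supporting Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Write $v=v_g(Q)$. For every vector $u$,
\[
F_g(v+u)=f_g(Q)+2r_g^\top u-u^\top\Sigma_gu .
\]
Taking $u=r_{gj}e_j$ proves the first claim. For the second, take $u=w_g-v$. The left side is then at least $\theta_g$. The vector $u$ is supported on $X\cup Q\cup T$ and agrees with $w_g$ on $T\setminus Q$. Since $r_g$ vanishes on $X\cup Q$, we have $r_g^\top u=\sum_{j\in T\setminus Q}r_{gj}w_{gj}$. Finally, $u^\top\Sigma_gu\ge\lambda\|u\|^2\ge\lambda\sum_{j\in T\setminus Q}w_{gj}^2$.
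\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
The number of purchases is at most twice the sum of the winning bids. We bound the two terms of \eqref{eq:bid} separately.

Fix a spell of $g$. Every purchase $j$ in the spell, except possibly the last, multiplies the gap by at most $1-x_{gj}$ and leaves it above half its opening value. Hence the values $x_{gj}$ of all purchases in the spell sum to at most $\ln2+1<2$. The credit terms therefore contribute at most $2(\WI+\WII)$.

A group contributes a bonus to a winning bid at most once, because that purchase makes it inactive. The bonus $\min\{\tau,1\}$ equals the total credit that the group earned in Phase I. So the bonuses contribute at most $\WI$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Put $\phi(d)\coloneqq\max\{1,d/L\}^2$, and let $g$ be regular with $L_g\le L$. Write $D=D_g(p)$. The numbers $\lambda w_{g,p+d-1}^2/D$ form a probability distribution on $d\in\{1,\dots,k-p+1\}$. By the definition of $L_g$, it gives mass at most $(L/z)^3$ to $\{d>z\}$ for every $z>0$. Hence
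\[
\frac\lambda D\sum_dw_{g,p+d-1}^2\,\phi(d)\le1+\int_1^\infty t^{-3/2}\,dt=3 .
\]
Since $g$ is regular, $r_{gj}^2=\gamma_gx_{gj}$ for all $j\in T$. Equation~\eqref{eq:feas} and Cauchy--Schwarz give
\[
(\gamma_g+D)^2\le\frac{12\gamma_gD}\lambda\sum_d\frac{x_{g,p+d-1}}{\phi(d)},
\qquad\text{and so}\qquad
s_g\le\frac{12}\lambda\sum_d\frac{x_{g,p+d-1}}{\phi(d)} .
\]
Multiply by $C_g$ and sum over these groups. The first claim follows, because $\sum_gC_gx_{gj}\le B_j\le1$ for each $j$ and $\sum_{d\ge1}1/\phi(d)\le\int_0^\infty dz/\phi(z)=2L$.

In Phase I, each ripe group adds at least $\tau$ to $\sum_{j\in T}B_j\le k$. In Phase II, a ripe group would make some bid at least $1+C_g>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(a) We have $(L_g/d_g)^3=D_g(p+d_g-1)/D_g(p)\le D_g(j)/D_g(p)$. Since $s_g\ge1$, the ninth power of the left side of the claim is at most $D_g(j)/(s_gD_g(p))$. This is at most $D_g(j)/\gamma_g$ because $s_g\ge\gamma_g/D_g(p)$. It is at most $\gamma_g/D_g(j)$ because $s_g\ge D_g(p)/\gamma_g$ and $D_g(j)\le D_g(p)$.

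(b) Within a phase, the opening gaps of successive spells fall by a factor of at least $2$. At any moment of a spell, the gap is within a factor of $2$ of the opening gap. Treating the opening gaps above and below $D_g(j)$ separately bounds the sum by $2^{1/9}\cdot2\sum_{i\ge0}2^{-i/9}<30$.

(c) Consider the term indexed by $d$ in $L_g(p)$. If $d\le p'-p$, it is at most $p'-p$. Otherwise write $d=p'-p+d'$. Since $D_g$ is nonincreasing, the term is at most
\[
p'-p+d'\left(\frac{D_g(p'+d'-1)}{D_g(p')}\right)^{1/3}\le p'-p+L_g(p').\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:convex}}

Put $F_g\coloneqq-2\ell_g/\rho^+$, $\theta_g\coloneqq-2t_g/\rho^+$ and $\lambda\coloneqq1/\kappa$. Define $f_g$, $v=v_g(Q)$, $\gamma_g$ and $r_g=\frac12\nabla F_g(v)$ as before. The hypotheses give
\[
F_g(v+ze_j)\ge F_g(v)+2zr_{gj}-z^2
\qquad\text{and}\qquad
F_g(v+u)\le F_g(v)+2r_g^\top u-\lambda\|u\|^2 .
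\]
These two inequalities are all that the proof of Lemma~\ref{lem:progress} needs. The rest of the proof of Theorem~\ref{thm:upper} uses the model only through that lemma. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The groups will be the leaves of a tree. Every feature helps every group, but it helps most the groups near one particular leaf. An adversary walks down the tree, away from the procedure's purchases, and hides the feasible set at the leaf where it ends.

\subsubsection{The Construction}

Let $h\coloneqq\lfloor\log_4G\rfloor$. We use $4^h$ groups; any further groups are copies of one of them. Put
\[
M\coloneqq\Bigl\lfloor\frac k{112\lambda}\Bigr\rfloor\qquad\text{and}\qquad N\coloneqq hM .
\]
Since $k\ge28$ and $\lambda\le1/4$, we have $M\ge1$ and $M\ge k/(224\lambda)$. We construct an instance on which the first $N$ purchases are not feasible. If the procedure stops earlier, we extend it by arbitrary purchases.

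Identify the groups with the leaves of a complete $4$-ary tree of depth $h$. Every feature has a \emph{type}, which is also a leaf, and there are $N+k$ features of each type. If the last common ancestor of group $g$ and the type of feature $j$ has depth $e$, put
\[
a_{gj}\coloneqq2^{(e-h)/2}.
\]
We set $\mu_{g0}=0$, $\mu_{g1}=\Delta_g=(a_{gj})_j$ and $\Sigma_{g0}=\Sigma_{g1}=\Sigma_g/2$. The diagonal entries of $\Sigma_g$ are $1+a_{gj}^2\in[1,2]$. They are fixed in advance, so we may postpone the normalization to the end.

\paragraph{The path.}
Divide the purchases into stages $i=0,\dots,h-1$ of $M$ purchases each. A purchase in stage $i$ has weight $3^{-i}$. Let $u_0$ be the root. After stage $i$, let $u_{i+1}$ be a child of $u_i$ that minimizes the total weight of the purchases so far whose type lies in its subtree. Let $\pi\coloneqq u_h$, and let $T$ consist of $k$ features of type $\pi$ that are not among the $N$ purchases.

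\paragraph{Freezing.}
Each group $g$ keeps a set $E_g$ of features, initially empty, and we write $P_g\coloneqq\sum_{j\in E_g}a_{gj}^2$. Initially no group is frozen. Suppose that $j$ is bought in stage $i$ and that $g$ is not frozen. If $g$ lies in the subtree of $u_i$ and
\begin{equation}\label{eq:freeze}
P_g+a_{gj}^2\le14M\,2^{i-h},
\end{equation}
then $j$ is added to $E_g$. Otherwise $g$ is \emph{frozen}, and $E_g$ never changes again. After $N$ purchases, all groups are frozen.

\paragraph{The covariances.}
Fix $g$ and drop it from the notation. Use the final values of $E$ and $P$, and let $a$ be the common value of $a_j$ on $T$. Put
\[
\eta\coloneqq\frac1{2(1+P)},\qquad\xi\coloneqq\frac{1+\eta a^2-2\lambda}{k-1}>0 .
\]
For $j\ne l$, define
\[
\Sigma_{jl}\coloneqq
\begin{cases}
a_ja_l&\text{if }j\in E\text{ or }l\in E,\\
(1-\eta)a^2-\xi&\text{if }j,l\in T,\\
(1-\eta)a_ja_l&\text{otherwise.}
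\end{cases}
\]

The adversary can reveal column $j$ at the time when $j$ is bought. If $j$ is added to $E$, the first case gives the whole column. If not, the group is frozen, so $E$ and $\eta$ are already final, and the second case does not arise because $j\notin T$. Since the procedure is deterministic, it makes these same $N$ purchases on the completed instance.

\subsubsection{Verification}

\paragraph{The eigenvalue bound.}
Fix a group and a vector $z$. Put $A\coloneqq\sum_{j\in E}a_jz_j$ and $B\coloneqq\sum_{j\notin E}a_jz_j$. Then
\[
z^\top\Sigma z=\|z_E\|^2+(A+B)^2-\eta B^2+z_{E^c}^\top H\,z_{E^c},
\]
where $H$ has diagonal entries $1+\eta a_j^2$, off-diagonal entries $-\xi$ within $T$, and zeros elsewhere. The block of $H$ on $T$ has eigenvalue $2\lambda$ on the all-ones vector, and its other eigenvalues exceed $1$. Hence $H\succeq2\lambda I$.

Since $|B|\le|A+B|+\sqrt P\,\|z_E\|$, Cauchy--Schwarz gives
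\[
\eta B^2\le\eta(1+2P)\Bigl((A+B)^2+\tfrac12\|z_E\|^2\Bigr)\le(A+B)^2+\tfrac12\|z_E\|^2 .
\]
Therefore $z^\top\Sigma z\ge\frac12\|z_E\|^2+2\lambda\|z_{E^c}\|^2\ge2\lambda\|z\|^2$. The diagonal entries of $\Sigma$ are at most $2$, so Assumption~\ref{asmp} holds after normalization.

\paragraph{The set $T$ is feasible.}
Fix a group $g$. If $E$ is nonempty, let its last element be added in stage $i$. Both $g$ and $\pi$ lie in the subtree of $u_i$, so $a^2\ge2^{i-h}$. By \eqref{eq:freeze},
\[
P\le14Ma^2\le\frac{ka^2}{8\lambda},
\]
and this bound also holds if $E$ is empty. Moreover, $ka^2/(8\lambda)\ge k/(2\sqrt G)\ge1$. Thus $1+P\le ka^2/(4\lambda)$, that is, $2\lambda/(ka^2)\le\eta$. Optimizing over multiples of the indicator vector of $T$ gives
\[
f_g(T)\ge\frac{(ka)^2}{(1-\eta)k^2a^2+2\lambda k}=\frac1{1-\eta+2\lambda/(ka^2)}\ge1 .
\]

\paragraph{Group $\pi$ remains below its floor.}
Let $\nu_e$ be the total weight of the purchases made before stage $e$ whose type lies in the subtree of $u_e$, for $0\le e\le h$. Then $\nu_0=0$, and the choice of the path gives $\nu_{e+1}\le(\nu_e+3^{-e}M)/4$. By induction, $\nu_e\le3^{1-e}M$.

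It follows that, for $e>i$, at most $3^{1+i-e}M$ purchases of stage $i$ have their type in the subtree of $u_e$. Hence
\[
\sum_{j\text{ bought in stage }i}a_{\pi j}^2
\le2^{-h}\Bigl(2^iM+\sum_{e>i}2^e\,3^{1+i-e}M\Bigr)\le7M\,2^{i-h}.
\]
Stages $0,\dots,i$ together contribute less than $14M\,2^{i-h}$. So \eqref{eq:freeze} always holds for $\pi$. As $\pi$ lies in the subtree of every $u_i$, the set $E_\pi$ is the set $Q$ of all $N$ purchases.

On $Q$, group $\pi$ has mean difference $b=(a_{\pi j})_{j\in Q}$ and matrix $I+bb^\top$. Therefore
\[
f_\pi(Q)=b^\top(I+bb^\top)^{-1}b=1-\frac1{1+P_\pi}\le1-\frac1{1+7M}<1 .
\]
The first $N$ purchases are not feasible, which proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition \ref{prop:fair}}

Take $X=\emptyset$ and the common floor $\Phi(1)$. Let $T$ consist of $k$ features that, in every group, have $\Delta_{gj}=\sqrt{\lambda/k}$ and pairwise correlation $-(1-\lambda)/(k-1)$. Give each group $\lceil k/(2\lambda)\rceil$ private features, with mean difference $\sqrt{2\lambda/k}$ in that group and $0$ in all others. All other correlations are zero.

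The least eigenvalue of $\Sigma_g$ is $\lambda$, attained on the indicator vector of $T$. Hence $f_g(T)=1$, and $T$ is feasible.

Suppose that only private features have been bought. Then each unpurchased feature $j$ is uncorrelated with the scores, and fairAUC assigns it the value $\Phi\bigl((f_g(Q)+\Delta_{gj}^2)^{1/2}\bigr)$ for group $g$. If $g$ is active, fewer than $k/(2\lambda)$ of its private features have been bought, so one remains. That feature is preferred to all features of $T$ and to the private features of other groups. By induction, fairAUC buys only private features, and it must buy at least $k/(2\lambda)$ for each group. \qed

\begin{thebibliography}{99}

\bibitem[Axiotis and Sviridenko(2021)]{axiotis}
K.~Axiotis and M.~Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2006.14571.

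\bibitem[Azar and Gamzu(2011)]{azar}
Y.~Azar and I.~Gamzu. Ranking with submodular valuations. In \emph{SODA}, 2011.

\bibitem[Bakker et~al.(2021)]{bakker}
M.~A. Bakker, D.~P. Tu, K.~P. Gummadi, A.~Pentland, K.~R. Varshney, and A.~Weller. Beyond reasonable doubt: Improving fairness in budget-constrained decision making using confidence thresholds. In \emph{AIES}, 2021.

\bibitem[Chen et~al.(2018)]{cjs}
I.~Chen, F.~D. Johansson, and D.~Sontag. Why is my classifier discriminatory? In \emph{NeurIPS}, 2018.

\bibitem[Chen et~al.(2021)]{cefmy}
L.~Chen, H.~Esfandiari, G.~Fu, V.~S. Mirrokni, and Q.~Yu. Feature cross search via submodular optimization. arXiv:2107.02139, 2021.

\bibitem[Das and Kempe(2011)]{das}
A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.

\bibitem[Dinur and Steurer(2014)]{dinur}
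I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem[Fong et~al.(2021)]{fong}
H.~Fong, V.~Kumar, A.~Mehrotra, and N.~K. Vishnoi. Fairness for AUC via feature augmentation. arXiv:2111.12823, 2021.

\bibitem[Foster et~al.(2015)]{foster}
D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015.

\bibitem[Jain et~al.(2003)]{jain}
K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. \emph{Journal of the ACM}, 50(6), 2003.

\bibitem[Kearns et~al.(2018)]{kearns}
M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In \emph{ICML}, 2018.

\bibitem[Krause et~al.(2008)]{krause}
A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta. Robust submodular observation selection. \emph{Journal of Machine Learning Research}, 9, 2008.

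\bibitem[Lin et~al.(2026)]{lin}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem[Lyu et~al.(2026)]{lyu}
R.~Lyu, A.~Turcan, and B.~Wilder. Population-robust feature selection via generalized welfare optimization. arXiv:2608.02887, 2026.

\bibitem[Mo and Walrand(2000)]{mo}
J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking}, 8(5), 2000.

\bibitem[Natarajan(1995)]{natarajan}
B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24(2), 1995.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Noriega-Campero et~al.(2019)]{noriega}
A.~Noriega-Campero, M.~A. Bakker, B.~Garcia-Bulle, and A.~Pentland. Active fairness in algorithmic decision making. In \emph{AIES}, 2019.

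\bibitem[Shalev-Shwartz et~al.(2010)]{ssz}
S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20(6), 2010.

\bibitem[Su and Liu(1993)]{su}
J.~Q. Su and J.~S. Liu. Linear combinations of multiple diagnostic markers. \emph{Journal of the American Statistical Association}, 88(424), 1993.

\bibitem[Swaroop et~al.(2025)]{swaroop}
M.~Swaroop, T.~Krishnamurti, and B.~Wilder. Distributionally robust feature selection. In \emph{NeurIPS}, 2025.

\bibitem[Tropp et~al.(2006)]{tropp}
J.~A. Tropp, A.~C. Gilbert, and M.~J. Strauss. Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. \emph{Signal Processing}, 86(3), 2006.

\bibitem[Wolsey(1982)]{wolsey}
L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4), 1982.

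\bibitem[Zhang(2011)]{zhang}
T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Transactions on Information Theory}, 57(9), 2011. arXiv:1005.2249.

\end{thebibliography}

\end{document}
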